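# Functional generalized linear models with sampled curves: rational links and minimax rates for binary and count responses

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the functional generalized linear model when each of $n$ predictor curves is measured at only $m$ independent uniform points. The curves are bounded in $L^2$ but otherwise have an arbitrary unknown distribution, and the functional coefficient lies in a known Sobolev ball. For a binary response with an increasing bi-Lipschitz mean function, the model is identifiable for all designs if and only if that function is rational of degree at most $m-1$. If the mean function is also analytic and $m=o(\log n)$, the minimax prediction risk is, up to a factor $n^{o(1)}$, the sum of $n^{-1/2}$ and the squared error of best rational approximation of that degree. For log-concave count families with canonical link, we give an explicit formula with the same precision when $m\to\infty$ and $m=n^{o(1)}$. In Poisson regression the risk is $n^{-2\tau/(1+4\tau)+o(1)}$ when $m\log m/\log\log n\to\tau<\infty$.

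*AMS subject classifications:* 62G08; 62G20; 62R10; 41A20

*Keywords:* Functional data; Hermite–Padé approximation; Identifiability; Minimax rate; Poisson regression; Sparse sampling

## 1. Introduction

The functional generalized linear model relates a scalar response to an integral of a random curve. Cardot and Sarda [5] gave it a theoretical framework for general exponential families and links. They proved identifiability, obtained polynomial prediction rates with no condition on the decay of the covariance eigenvalues or on the regularity of the paths, and asked what the optimal rates are. For completely observed curves this question has since been studied in depth: see [4,7] for the linear model and [8,12,17] for generalized models.

A curve, however, is known only through finitely many measurements, and in longitudinal studies there are few of them. For the linear model this difficulty was taken up in [22], and Yan and Yao [21] have recently obtained minimax rates from sparse to dense sampling under eigenvalue conditions. These works rely on the fact that the normal equations involve only second moments, which two points per curve determine. With a nonlinear link this is no longer true. The methods of James [9] and of Petrovich et al. [15] therefore rest on distributional models for the curves.

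We ask how many points per curve are needed when, as in [5], the distribution of the curves is left free. The answer depends on the link and on the response family. For a polynomial rate, the necessary and sufficient order is $\log n$ for the cauchit link, $\log n/\log\log n$ for the probit link, and only $\log\log n/\log\log\log n$ for Poisson regression. These statements follow from two formulas for the minimax risk, both exact up to a factor $n^{o(1)}$. The first covers binary responses with an analytic link, for $m=o(\log n)$. The second covers log-concave count families with canonical link, for $m\to\infty$ and $m=n^{o(1)}$. We know of no earlier result of this kind for general links or for the Poisson model.

Section 2 describes the model and characterizes identifiability. Section 3 introduces the estimator and states the minimax rates. Section 4 discusses their scope and the origin of the methods. The proofs are in Section 5.

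## 2. The functional generalized linear model with sampled curves

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the inner product and norm of $L^2[0,1]$. Fix an integer $p\ge1$ and $L>0$. Let $\mathcal W$ be the Sobolev space with norm $\|a\|_{\mathcal W}^2=\|a\|^2+\|a^{(p)}\|^2$, and let $\mathcal A$ be its closed ball of radius $L$.

The predictor $X$ is a jointly measurable process on $[0,1]$. Its unknown law $P$ is called the *design*. The response is integer valued, with
$$\Pr(Y=y\mid X)=f(y,\langle\alpha,X\rangle),$$
where $f$ is known. The next two conditions hold throughout.

**(H.1)** $\|X\|\le1$ a.s., and $\alpha\in\mathcal A$.

**(H.2)** We observe $n$ independent copies of $(Y,(T_l,Z_l)_{l\le m})$, where $Z_l=X(T_l)+\xi_l$. The $T_l$ are uniform on $[0,1]$. The errors $\xi_l$ have a fixed law with mean zero and variance at most one. The pair $(X,Y)$ and all the $T_l$ and $\xi_l$ are mutually independent.

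The case $\xi_l=0$ is allowed. By (H.1), the linear predictor lies in $[-L,L]$. We consider two kinds of response.

**(H.3)** (Binary response.) $f(1,\eta)=1-f(0,\eta)=b(\eta)$, where $b:[-L,L]\to(0,1)$ and, for some $\beta,\beta'>0$,
$$\beta(u-\eta)\le b(u)-b(\eta)\le\beta'(u-\eta),\qquad \eta\le u.$$

**(H.4)** (Count response.) $f(y,\eta)=\nu(y)e^{y\eta}/\kappa(\eta)$, where $\kappa(\eta)=\sum_y\nu(y)e^{y\eta}$ is finite for some $\eta>L$. The sequence $\nu$ is log-concave, $\nu(0)=1$, and its support $S$ is $\{0,1,2,\dots\}$ or $\{0,\dots,K_0\}$ with $K_0\ge1$.

Condition (H.4) covers the binomial, Poisson and geometric families with canonical link. Below, $c$ and $C$ are positive constants that may change from line to line. They depend only on $L$, $p$, $f$ and the auxiliary parameters $A$ and $\theta$ when these appear.

As in [5], errors are measured in the prediction semi-norm $\|a\|_P^2=E_P\langle a,X\rangle^2$. Define
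$$D_m=\sup\|\alpha-\alpha'\|_P,$$
where the supremum is over all $(\alpha,P)$ and $(\alpha',P')$ that satisfy (H.1) and give the same law to the observation. The model is *identifiable from $m$ points* if $D_m=0$.

A rational function has degree at most $d$ if it is a ratio of two real polynomials of degree at most $d$. For $0<A\le L$, put
$$\rho_d(A)=\inf_r\ \sup_{|u|\le A}|b(u)-r(u)|,\qquad \rho_d=\rho_d(L),$$
where $r$ ranges over such functions with no pole in $[-A,A]$. Note that $\rho_d\le1/2$.

**Theorem 2.1.** *Assume* (H.1)–(H.3) *and fix $0<A<L$.*

(i) *For all integers $d\ge0$ and $j\ge1$ with $d+2j-1\le m$,*
$$c\,\rho_{m-1}(A)\le D_m\le C\rho_d^{\,2j/(d+2j)}.$$

(ii) *The model is identifiable from $m$ points if and only if $b$ coincides on $[-L,L]$ with a rational function of degree at most $m-1$.*

A rational function bounded on $\mathbb R$ has the same limit at $\pm\infty$. Hence no distribution function that is analytic on $\mathbb R$ gives an identifiable model, whatever $m$. This applies to the logit, probit, complementary log-log and cauchit links. The failure persists for centered designs with injective covariance operator, which are the conditions for identifiability in [5] (see Remark 5.1).

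Taking $d=\lfloor m/2\rfloor$ and $j=\lceil m/4\rceil$ gives $D_m\le C\rho_{\lfloor m/2\rfloor}^{1/2}$. For example, let $b(u)=1/2+(2u+|u|)/(8L)$. Newman [14] proved that, for large $d$, the best rational approximation of $|u|$ on $[-1,1]$ has error between $\frac12e^{-9\sqrt d}$ and $3e^{-\sqrt d}$. So $\log(1/D_m)$ is of exact order $\sqrt m$, although polynomials of degree $m$ approximate $b$ only to order $1/m$.

## 3. Estimation of the functional coefficient

The likelihood cannot be computed from the data, but polynomials of degree at most $m$ in $\langle a,X_i\rangle$ can be estimated without bias. Indeed, for $1\le j\le m$,
$$U_{ij}(a)=\binom mj^{-1}\sum_{l_1<\dots<l_j}\ \prod_{k=1}^j a(T_{il_k})Z_{il_k}$$
has conditional mean $\langle a,X_i\rangle^j$ given $(X_i,Y_i)$. We therefore replace the negative score by a polynomial $q(y,u)=\sum_{j=1}^m q_j(y)u^{j-1}$, and set
$$\Lambda_n(a)=\frac1n\sum_{i=1}^n\sum_{j=1}^m\frac{q_j(Y_i)}{j}\,U_{ij}(a).$$

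Our estimator $\hat\alpha$ is any measurable stationary point of $\Lambda_n$ on $\mathcal A$. This means that the derivative of $\Lambda_n$ at $\hat\alpha$ in the direction $\hat\alpha-a$ is nonpositive for all $a\in\mathcal A$. A minimizer exists by weak compactness and is stationary.

**Proposition 3.1.** *Assume* (H.1) *and* (H.2). *Suppose that, for all $u,\eta\in[-L,L]$ and all $j$,*
$$(u-\eta)\sum_y q(y,u)f(y,\eta)\ge(u-\eta)^2-\varepsilon^2,\qquad \sum_y q_j(y)^2f(y,\eta)\le v^2.\tag{1}$$
*Then $E\|\hat\alpha-\alpha\|_P^2\le\varepsilon^2+C^m v\,n^{-1/2}$.*

We compare this estimator with the minimax risk
$$R(n,m)=\inf_{\tilde\alpha}\ \sup_{\alpha,P}E\|\tilde\alpha-\alpha\|_P^2,$$
where $\tilde\alpha$ is any estimator and $(\alpha,P)$ satisfies (H.1). The risk is nonincreasing in $m$, since measurements can be discarded.

**Theorem 3.1.** *Assume* (H.1)–(H.3), *with $b$ analytic in a complex neighborhood of $[-L,L]$. For each $\theta\in(0,1)$ and all $n,m\ge1$,*
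$$C^{-m}\big(\rho_{m-1}^{2/\theta}+n^{-1/2}\big)\le R(n,m)\le C^m\big(\rho_{m-1}^{2\theta}+n^{-1/2}\big).\tag{2}$$
*Consequently, if $m=o(\log n)$,*
$$R(n,m)=n^{o(1)}\big(\rho_{m-1}^2+n^{-1/2}\big).\tag{3}$$

**Theorem 3.2.** *Assume* (H.1), (H.2) *and* (H.4). *Let $n\ge1$, $m\ge2$, $K\in S\setminus\{0\}$ and $N=(K+1)m$. Then, with $1/0=\infty$,*
$$C^{-N}\min\Big\{m^{-2N},\frac{m^{-m}}{\sqrt{n\nu(K+1)}}\Big\}\le R(n,m)\le C^N\Big\{m^{-2(N-K-1)}+\frac1{\sqrt{n\nu(K)}}\Big\}.\tag{4}$$
*Consequently, if $m\to\infty$ and $m=n^{o(1)}$,*
$$R(n,m)=n^{o(1)}\min_{K\in S\setminus\{0\}}\Big\{m^{-2(K+1)m}+\frac1{\sqrt{n\nu(K)}}\Big\}.\tag{5}$$

The rates (3) and (5) are attained by $\hat\alpha$, possibly after discarding measurements. The score $q$ depends neither on the design nor on the error law.

**Corollary 3.1.** *Consider Poisson regression with log link under* (H.1) *and* (H.2). *If $m\log m/\log\log n\to\tau\in[0,\infty)$, then*
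$$R(n,m)=n^{-\frac{2\tau}{1+4\tau}+o(1)}.$$
*If this ratio tends to infinity and $m=n^{o(1)}$, then $R(n,m)=n^{-1/2+o(1)}$.*

Say that a sequence $m_n$ *allows a polynomial rate* if $R(n,m_n)=O(n^{-\gamma})$ for some $\gamma>0$.

**Corollary 3.2.** *Assume* (H.1) *and* (H.2). *In each model below, $m_n$ allows a polynomial rate if and only if $\liminf m_n/m_n^*>0$.*

| Model | $m_n^*$ |
|---|---|
| Binary, cauchit link | $\log n$ |
| Binary, probit link | $\log n/\log\log n$ |
| Binomial with a fixed number of trials, logit link | $\log n/\log\log n$ |
| Poisson, log link | $\log\log n/\log\log\log n$ |

*For the geometric family $\nu(y)=t^y$ with $0<t<e^{-L}$, a sufficiently large constant $m$ allows a polynomial rate.*

## 4. Discussion

### 4.1. Why do counts need so few points?

Formula (5) has a simple reading. A score that uses the response values $0,\dots,K$ has $(K+1)m$ free coefficients, and each of them reduces the bias by a factor of order $m$. The price is that the value $K$ occurs only about $n\nu(K)$ times. A binary response forces $K=1$, whereas a Poisson sample contains values up to about $\log n/\log\log n$. Rare large counts can therefore take the place of measurements on the curves.

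Two points already give consistency in Poisson regression. Choose a polynomial $\sum_k c_k\lambda^k$ within $\varepsilon$ of $\log\lambda$ on $[e^{-L},e^L]$. Then
$$q(y,u)=2u-2\sum_k c_k\,y(y-1)\cdots(y-k+1)$$
satisfies (1) with a finite $v$, and so $R(n,2)\to0$. By Corollary 3.1, the convergence is slower than every power of $n$ for each fixed $m$.

### 4.2. What do the results leave open?

The rates are worst cases over the designs allowed by (H.1). Our least favorable curves oscillate rapidly, and we make no claim of optimality for Gaussian designs or for paths with a fixed bound on a derivative. The term $n^{-1/2}$ is also tied to the unrestricted design: under eigenvalue conditions the linear model admits faster rates [21].

We have not determined the factors $n^{o(1)}$, which may matter at practical sample sizes. Count models with noncanonical links are not covered.

### 4.3. Relation to earlier methods

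Replacing a score by an unbiased estimate is the corrected score method of Stefanski [18] and Nakamura [13]. For $q(y,u)=u-y$, the criterion $\Lambda_n$ is the unbiased least squares criterion behind the estimator of [21].

Lower bounds by moment matching, and their duality with polynomial approximation, are developed in [3,10], and in [19] for binomial mixtures. Here two families of moments must be matched at once, which is why rational functions appear. Identified sets that shrink with the number of repeated observations are known for panel data [6], and separating hyperplanes are used to study identification in [2].

The polynomials of Lemma 5.4 are the classical Hermite–Padé polynomials for exponentials; see Mahler [11]. The positivity used there comes from the representation of Pólya frequency functions [16]. What we add is that, for even multiplicities, these polynomials give a score with the correct sign on the whole parameter range, up to the approximation error.

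## 5. Proofs

The lower bounds reduce to a scalar problem. Fix $0<A<L$ and let $\mathcal U=A\mathbb Q\cap[-A,A]$. Call a probability measure *admissible* if it has finite support in $\mathcal U$. For $s\in\{-1,1\}^{m-1}$, let $\pi_s(u)=\prod_l\frac12(1+s_lu/A)$. For admissible $\mu_+,\mu_-$ and $0<\delta\le L-A$, define the probability distributions
$$M_\pm(y,s)=\int\pi_s(u)f(y,u\pm\delta)\,d\mu_\pm(u).$$
The $\pi_s$ span the polynomials of degree less than $m$. Hence $M_+=M_-$ if and only if
$$\int u^jf(y,u+\delta)\,d\mu_+=\int u^jf(y,u-\delta)\,d\mu_-\quad\text{for all } y \text{ and } 0\le j<m.\tag{6}$$

Write $H^2(M,M')=\int(\sqrt{dM}-\sqrt{dM'})^2$, and let $H_m(\delta)$ be the infimum of $H(M_+,M_-)$ over admissible pairs. Taking point masses at zero shows that, under (H.3) or (H.4),
$$H_m(\delta)\le C\delta.\tag{7}$$

The theorems follow from Proposition 3.1 and five lemmas.

**Lemma 5.1.** *There are $c_0>0$ and $0<\delta_0\le\min(1,L-A)$ such that the following hold for $0<\delta\le\delta_0$.*

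(i) *If an admissible pair satisfies* (6), *then $D_m\ge\delta$.*

(ii) *If $nm\delta^2H_m(\delta)^2\le c_0$, then $R(n,m)\ge\delta^2/8$.*

In particular, (7) and (ii) give
$$R(n,m)\ge c(nm)^{-1/2}.\tag{8}$$

**Lemma 5.2.** *Under* (H.3), *if $0<\delta\le\delta_0$ and $\beta'\delta<\rho_{m-1}(A)$, then some admissible pair satisfies* (6).

**Lemma 5.3.** *Let $b$ be as in Theorem* 3.1 *and let $\theta\in(0,1)$. There is $A\in(0,L)$ with the following property. Suppose that $r$ is rational of degree at most $d$ and $|b-r|\le\varrho\le1$ on $[-A,A]$. Then there is $\tilde r=\tilde G/\tilde Q$, with real polynomials $\tilde G,\tilde Q$ of degree at most $d$, such that on $[-L,L]$*
$$1\le\tilde Q\le C^d,\qquad |b-\tilde r|+|b'-\tilde r'|\le C^{d+1}\varrho^\theta.$$

**Lemma 5.4.** *Under* (H.4), *let $k\ge2$ be even, $K\in S\setminus\{0\}$ and $N=(K+1)k$. There is a score $q$ of degree less than $k$ in $u$ that satisfies* (1) *with $\varepsilon=(C/k)^N$ and $v=C^N\nu(K)^{-1/2}$.*

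**Lemma 5.5.** *Under* (H.4), *let $m\ge2$, $K\in S\setminus\{0\}$ and $N=(K+1)m$. If $0<\delta\le(Cm)^{-N}$, then*
$$H_m(\delta)^2\le C^Nm^{2m}\nu(K+1)\,\delta^2.$$

We will use two consequences of (H.4). Since $\nu$ is bounded and log-concave with $\nu(0)=1$,
$$\nu(y')\le C\nu(y)\quad(0\le y\le y'),\qquad \nu(y')\le\nu(y)^{y'/y}\quad(1\le y\le y').\tag{9}$$

### 5.1. Proof of Proposition 3.1

Point evaluations on $\mathcal W$ have the form $a(t)=\langle a,k_t\rangle_{\mathcal W}$, with $\sup_t\|k_t\|_{\mathcal W}\le C$. Let $S_{ij}\in\mathcal W^{\otimes j}$ be the average of
$$Z_{il_1}k_{T_{il_1}}\otimes\dots\otimes Z_{il_j}k_{T_{il_j}}$$
over ordered $j$-tuples of distinct indices. This tensor is symmetric, and $U_{ij}(a)=\langle S_{ij},a^{\otimes j}\rangle$.

Given $(X_i,Y_i)$, the factors are independent and $E(Z_{il}^2\mid X_i,Y_i)\le2$. Hence $E(\|S_{ij}\|^2\mid X_i,Y_i)\le C^j$. The average $\Sigma_j=n^{-1}\sum_iq_j(Y_i)S_{ij}$ therefore satisfies
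$$E\|\Sigma_j-E\Sigma_j\|\le C^jv\,n^{-1/2}.$$

The derivative of $\Lambda_n$ at $a\in\mathcal A$ in the direction $a-\alpha$ is $\sum_j\langle\Sigma_j,a^{\otimes(j-1)}\otimes(a-\alpha)\rangle$. If each $\Sigma_j$ is replaced by its mean, this becomes
$$E\big[q(Y,\langle a,X\rangle)\langle a-\alpha,X\rangle\big]\ge\|a-\alpha\|_P^2-\varepsilon^2.$$
At $a=\hat\alpha$ the derivative is nonpositive. Thus
$$\|\hat\alpha-\alpha\|_P^2\le\varepsilon^2+2\sum_{j=1}^mL^j\|\Sigma_j-E\Sigma_j\|,$$
and we take expectations. ∎

### 5.2. Proof of Lemma 5.1

*Construction.* Choose $B\in(A,L)$, and put $w_0=(1-A/B)/2$ and $I=[2w_0,1]$, so that $B|I|=A$. Fix a smooth $g$ with $\|g\|_{\mathcal W}\le L-B$ that equals a constant $\gamma>0$ on $[0,w_0/2]$ and vanishes on $[w_0,1]$. The two coefficients are $\alpha_\iota=B+\iota g\in\mathcal A$, for $\iota=\pm1$.

Let $w=\delta^2/(\gamma^2w_0)$, and take $\delta_0$ small enough that $w\le w_0/2$. The function
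$$\chi=(w_0/w)^{1/2}\big(\mathbf 1_{[0,w]}-\mathbf 1_{[w_0,w_0+w]}\big)$$
satisfies $\|\chi\|^2=2w_0$, $\langle1,\chi\rangle=0$ and $\langle g,\chi\rangle=\delta$.

Given an admissible pair, choose an integer $J\ge m$ such that every support point has the form $u=A(2i/J-1)$ with $i$ an integer. Divide $I$ into $J$ equal cells. Draw a uniform sign $\sigma$, then $u\sim\mu_\sigma$, then a uniformly random set of $i$ cells. Let $x$ equal $1$ on these cells, $-1$ on the other cells, and $0$ outside $I$.

Under the design $P_\iota$, the curve is $\mathbf 1_I$ with probability $1/2$, and $x+\iota\sigma\chi$ otherwise. Then $\|X\|\le1$, and
$$\langle\alpha_\iota,\mathbf 1_I\rangle=A,\qquad\langle\alpha_\iota,x+\iota\sigma\chi\rangle=u+\sigma\delta.$$
Neither value depends on $\iota$.

*The laws of the observation.* Adding independent errors cannot increase the Hellinger distance, so we may assume $\xi_l=0$. Condition on the $T_l$. If none falls in the support of $\chi$, the law of the observation does not depend on $\iota$.

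The opposite event has probability at most $2mw$. On it, at most $m-1$ cells are visited, and we fix $m-1$ distinct cells that include them. The component $X=\mathbf 1_I$ contributes the same law under both hypotheses. In the other component, the observation is a function of $\zeta=\iota\sigma$, of $Y$, and of the signs $s$ of these cells.

Given $u$, a pattern $s$ with $k$ plus signs has probability $(i)_k(J-i)_{m-1-k}/(J)_{m-1}$, in falling factorial notation. This is a polynomial $\pi^J_s(u)$ of degree less than $m$, and it tends to $\pi_s(u)$ as $J\to\infty$. Define $M_\pm^J$ like $M_\pm$, with $\pi_s^J$ in place of $\pi_s$. The sign $\zeta$ is uniform, and given $\zeta$ the pair $(Y,s)$ has law $M^J_{\iota\zeta}$. So the laws $\mathbb P_\pm$ of one observation satisfy
$$H^2(\mathbb P_+,\mathbb P_-)\le2mw\,H^2(M_+^J,M_-^J).\tag{10}$$

Under (6) the right side is zero. Since $\|\alpha_+-\alpha_-\|^2_{P_+}=2\delta^2$, this proves (i).

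*Separation of the losses.* For $a\in L^2[0,1]$, put $t=\langle a-B,\mathbf 1_I\rangle$ and $V=\langle a-B,x\rangle-\sigma\delta$. Then
$$\sum_\iota\|a-\alpha_\iota\|^2_{P_\iota}=t^2+\frac12\sum_\iota E\big(V+\iota\sigma\langle a,\chi\rangle\big)^2\ge t^2+EV^2.$$
Since $E(x\mid\sigma,u)=(u/A)\mathbf 1_I$, we have $E(\sigma V)=tE(\sigma u/A)-\delta$. Hence $\delta\le|t|+(EV^2)^{1/2}$, and the sum of the two losses is at least $\delta^2/2$.

Take $c_0=\gamma^2w_0/16$. Under the hypothesis of (ii), $2nmwH_m(\delta)^2\le1/8$. By (10), a nearly optimal pair and a large $J$ give $nH^2(\mathbb P_+,\mathbb P_-)\le1/4$. The two laws of the sample are then at total variation distance at most $1/2$. The two risks of any estimator therefore add up to at least $\delta^2/4$, which proves (ii). ∎

**Remark 5.1.** The designs $P_\pm$ have the same mean $\bar x$, which is a multiple of $\mathbf 1_I$. Mix each of them, with weights $1/3$, with the point mass at $-\bar x$ and with a symmetric law on the unit ball of $g^\perp$ whose support has dense span in $g^\perp$. The added curves are orthogonal to $\alpha_+-\alpha_-$, so the equality of laws in (i) is preserved. The new designs are centered. Their covariance operators are injective, because $\langle g,X\rangle\ne0$ with positive probability.

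### 5.3. Proof of Lemma 5.2

Let $v_\pm(u)=(u^j,\,u^jb(u\pm\delta))_{0\le j<m}\in\mathbb R^{2m}$. Suppose that $0$ is not in the convex hull of $\{v_+(u),-v_-(u):u\in\mathcal U\}$. Then some nonzero linear form is nonnegative on this set. So there are polynomials $G,Q$ of degree less than $m$, not both zero, with
$$Q(u)b(u-\delta)\le G(u)\le Q(u)b(u+\delta)$$
on $\mathcal U$, and by continuity on $[-A,A]$.

Since $b$ is strictly increasing, $Q\ge0$. Also $Q\not\equiv0$, for otherwise $G\equiv0$. Away from the zeros of $Q$ we get $|G/Q-b|\le\beta'\delta$, so the singularities of $G/Q$ in $[-A,A]$ are removable. This contradicts $\beta'\delta<\rho_{m-1}(A)$.

Hence $0$ is a finite convex combination of these vectors. The first coordinate shows that each of the two families carries weight $1/2$. Doubling the weights gives an admissible pair satisfying (6). ∎

### 5.4. Proof of Lemma 5.3

Choose $s_0>0$ such that $b$ is analytic on and inside the ellipse $\{L\cosh(s_0+it):t\in\mathbb R\}$. Put $s_1=(1-\theta)s_0$, and choose $A<L$ with $\Delta_0=A\cosh(s_1/2)-L>0$. Let $\mathcal E_s=\{A\cosh(s+it):t\in\mathbb R\}$. The function $\frac12(|z-A|+|z+A|)$ is 1-Lipschitz, equals $A\cosh s$ on $\mathcal E_s$, and is at most $L$ on $[-L,L]$.

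Write $r=G/Q$ with $\max_{[-A,A]}|Q|=1$. On $[-A,A]$ we have $|G|\le2$ and $|Qb-G|\le\varrho$. By Bernstein's lemma [20], a polynomial of degree at most $d$ that is bounded by $1$ on $[-A,A]$ is bounded by $e^{ds}$ on $\mathcal E_s$. Thus $|Qb-G|\le C^{d+1}$ on $\mathcal E_{s_0}$. The three lines theorem in the variable $s+it$ gives
$$|Qb-G|\le C^{d+1}\varrho^\theta\quad\text{on }\mathcal E_s,\qquad 0\le s\le s_1.$$

Let $z_j\in\mathcal E_{\sigma_j}$, $\sigma_j\ge0$, be the roots of $Q$. By the normalization of $Q$, for $z\in\mathcal E_s$,
$$|Q(z)|\ge\prod_j\frac{|z-z_j|}{A+|z_j|}\ge\prod_j\frac{|\cosh s-\cosh\sigma_j|}{1+\cosh\sigma_j}.\tag{11}$$
Let $\cosh s$ be uniformly distributed on $[\cosh(s_1/2),\cosh s_1]$. The mean logarithm of each factor on the right is bounded below, uniformly in $\sigma_j$. So for some $s\in[s_1/2,s_1]$ we have $|Q|\ge C^{-d}$ on $\mathcal E_s$, and therefore $|b-r|\le C^{d+1}\varrho^\theta$ on $\mathcal E_s$.

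Let $\tilde r$ be $r$ minus its principal parts at the poles inside $\mathcal E_s$. It is a real rational function of degree at most $d$. For $z$ inside $\mathcal E_s$, the Cauchy integrals of these principal parts vanish, so
$$b(z)-\tilde r(z)=\frac1{2\pi i}\oint_{\mathcal E_s}\frac{b(t)-r(t)}{t-z}\,dt.$$
The interval $[-L,L]$ lies inside $\mathcal E_s$, at distance at least $\Delta_0$ from it. This gives the bounds on $b-\tilde r$ and its derivative.

The poles of $\tilde r$ are also at distance at least $\Delta_0$ from $[-L,L]$. So its reduced denominator varies on that interval by a factor of at most $(1+2L/\Delta_0)^d$, and we normalize it to have minimum one. ∎

### 5.5. Proof of Lemma 5.4

Put $\omega(z)=\prod_{l=0}^K(z-l)^k$ and, for $0\le y\le K$,
$$Q_y(u)=\frac{(K!)^k}{2\pi i}\oint_{|z-y|=1/2}\frac{e^{(z-y)u}}{\omega(z)}\,dz.$$
This is a real polynomial of degree less than $k$. On the circle of integration,
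$$|\omega(z)|\ge\big(2^{-K-1}y!\,(K-y)!\big)^k\ge4^{-N}(K!)^k.\tag{12}$$
So the coefficients of $Q_y$ are at most $4^N$ in absolute value.

*The remainder.* Let $G_y(u)=\sum_{l\le y}Q_l(u)e^{lu}$. Then $G_K(u)/(K!)^k$ is the divided difference of $z\mapsto e^{zu}$ at the $N$ zeros of $\omega$. Hence, for $|u|\le L$,
$$|G_K(u)|\le\frac{(K!)^kL^{N-1}e^{KL}}{(N-1)!}\le(C/k)^N.\tag{13}$$

*Positivity.* For $0\le y<K$, put $x_y=y+1/2$ and
$$F_y(u)=\frac{(K!)^k}{2\pi i}\int_{x_y-i\infty}^{x_y+i\infty}\frac{e^{zu}}{\omega(z)}\,dz.$$
Closing the contour to the left when $u\ge0$, and to the right when $u<0$, gives
$$F_y(u)=G_y(u)-G_K(u)\mathbf 1_{\{u<0\}}.\tag{14}$$

Let $\gamma_0,\dots,\gamma_K$ be independent gamma variables with shape $k$ and scale one. Then
$$\frac{\omega(x_y)}{\omega(x_y+it)}=E\exp\Big(-it\sum_l\frac{\gamma_l}{x_y-l}\Big).$$
Let $\varphi_y$ be the density of $\sum_l\gamma_l/(x_y-l)$. By Fourier inversion,
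$$F_y(u)=(K!)^k\,e^{x_yu}\,\varphi_y(u)/\omega(x_y).$$
Since $k$ is even, $\omega(x_y)>0$. Thus $F_y\ge0$ for every $y$.

We also need a lower bound for $F_0$. Let $W=\sum_{l\ge1}\gamma_l/(l-1/2)$. Then $\varphi_0(u)=E\psi(u+W)$, where
$$\psi(x)=\frac{x^{k-1}e^{-x/2}}{2^k(k-1)!}\,\mathbf 1_{\{x>0\}}.$$
Consider the event that $\gamma_1\in[k+L,k+L+1]$ and $\gamma_l\le2k$ for $2\le l\le K$. Its probability is at least $e^{-k-L-1}2^{-K}$. On it, $2k\le u+W\le CN$ for $|u|\le L$, so $\psi(u+W)\ge C^{-N}$. As $\omega(1/2)\le(K!)^k$, we obtain
$$F_0(u)\ge C^{-N},\qquad |u|\le L.\tag{15}$$

*The score.* Let $u,\eta\in[-L,L]$ and $t=e^{\eta-u}$. Summation by parts and (14) give
$$\sum_{y=0}^KQ_y(u)e^{y\eta}=(1-t)\sum_{y=0}^{K-1}F_y(u)t^y+G_K(u)\big(\mathbf 1_{\{u<0\}}+t^K\mathbf 1_{\{u\ge0\}}\big).$$
Moreover $(u-\eta)(1-t)\ge e^{-2L}(u-\eta)^2$ and $1\le\kappa(\eta)\le\kappa(L)$. Define
$$q(y,u)=C_1^N\,\frac{Q_y(u)}{\nu(y)}\quad(y\le K),\qquad q(y,u)=0\quad(y>K).$$
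If $C_1$ is large enough, (13), (15) and the positivity of the $F_y$ yield
$$(u-\eta)\sum_yq(y,u)f(y,\eta)\ge2(u-\eta)^2-2\varepsilon|u-\eta|\ge(u-\eta)^2-\varepsilon^2,$$
with $\varepsilon=(C/k)^N$. Finally, by (9),
$$\sum_yq_j(y)^2f(y,\eta)\le C^N\sum_{y\le K}\frac1{\nu(y)}\le\frac{C^N}{\nu(K)}.\qquad∎$$

### 5.6. Proof of Lemma 5.5

We match the moments of two unnormalized measures exactly for $y\le K$, and bound their discrepancy for $y>K$.

*Interpolation.* Put $h=A/N$, $w_y=e^{hy}$ and $\ell(w)=N^{-1}\sum_{k<N}w^k$. Let $\Xi(w)=\sum_{k<N}c_kw^k$ be the real polynomial such that $\Xi-(e^{2\delta y}-1)\ell$ has a zero of order at least $m$ at $w_y$, for each $0\le y\le K$. With $\Omega(w)=\prod_{y\le K}(w-w_y)^m$, Hermite's interpolation formula [20] reads
$$\Xi(w)=\sum_{y=0}^K\frac{e^{2\delta y}-1}{2\pi i}\oint_{|t-w_y|=h/2}\frac{\ell(t)}{\Omega(t)}\,\frac{\Omega(t)-\Omega(w)}{t-w}\,dt.$$

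Since $|w_y-w_l|\ge h|y-l|$, the argument for (12) shows that on these circles
$$|\Omega(t)|\ge(h/4)^N(K!)^m\ge(Cm)^{-N}.$$
The nodes and the circles lie within $C/m$ of $1$. Hence $|\ell(t)|\le C^N$ and, by telescoping the product,
$$\Big|\frac{\Omega(t)-\Omega(w)}{t-w}\Big|\le N\big(C/m+|w-1|\big)^{N-1}.$$
Also $e^{2\delta y}-1\le\delta e^{2y}$ for $\delta\le1$. Therefore
$$|\Xi(w)|\le\delta\,C^N(1+m|w-1|)^N,\qquad w\in\mathbb C.\tag{16}$$
Cauchy's inequality on $|w|=1$ gives $|c_k|\le\delta(Cm)^N$. This is at most $1/N$ if the constant in the hypothesis on $\delta$ is large enough.

*The two measures.* Let $\lambda_+$ and $\lambda_-$ give masses $1/N$ and $1/N+c_k$, respectively, to the point $kh$, for $0\le k<N$. Both are probability measures, since $\Xi(1)=0$. Take $d\mu_\pm$ proportional to $\kappa(u\pm\delta)\,d\lambda_\pm$. These measures are admissible, and $M_\pm$ is the normalization of
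$$\tilde M_\pm(y,s)=\nu(y)e^{\pm\delta y}\int\pi_s(u)e^{yu}\,d\lambda_\pm(u).$$

Put $g_y(z)=\Xi(e^{hz})-(e^{2\delta y}-1)\ell(e^{hz})$. For all $y$ and $j$,
$$e^{-\delta y}\int u^je^{yu}\,d\lambda_--e^{\delta y}\int u^je^{yu}\,d\lambda_+=e^{-\delta y}g_y^{(j)}(y).$$
This vanishes for $y\le K$ and $j<m$. So $\tilde M_+(y,s)=\tilde M_-(y,s)$ for $y\le K$.

Now let $y>K$ and $|z-y|\le1$. By Bernoulli's inequality,
$$1+m|e^{hz}-1|\le1+m(e^{2hy}-1)\le e^{2mhy}.$$
Since $hN=A$ and $N\le my$, (16) gives $|g_y(z)|\le\delta C^{my}$. Thus $|g_y^{(j)}(y)|\le\delta m^mC^{my}$ for $j<m$. The coefficients of $\pi_s$ are bounded by $C^m$, so
$$|\tilde M_+(y,s)-\tilde M_-(y,s)|\le\delta m^mC^{my}\nu(y).$$

*The Hellinger distance.* The atom of $\lambda_+$ at zero gives $\tilde M_+(y,s)\ge2^{-m}\nu(y)/N$. The terms with $y=0$ show that $\tilde M_+$ has mass at least one. Normalizing the vectors $\tilde M_\pm^{1/2}$ in $\ell^2$ therefore at most doubles their distance, and
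$$H^2(M_+,M_-)\le4\sum_{y\in S,\,s}\frac{(\tilde M_+-\tilde M_-)^2}{\tilde M_+}\le\delta^2m^{2m}\sum_{y>K}C_2^{my}\nu(y).$$

Let $x=C_2^m\nu(K+1)^{1/(K+1)}$. By (9), the last sum is at most $\sum_{y>K}x^y$. If $x\le1/2$, this is at most $2C_2^N\nu(K+1)$, as required. If $x>1/2$, then $(2C_2)^N\nu(K+1)\ge1$, and the claim follows from (7). ∎

### 5.7. Proof of Theorem 2.1

(i) If $\rho_{m-1}(A)>0$, apply Lemmas 5.2 and 5.1 with $\delta=\min\{\delta_0,1/(2\beta')\}\,\rho_{m-1}(A)$. This gives the lower bound on $D_m$. Since $H_m(\delta)=0$, it also gives
$$R(n,m)\ge c\,\rho_{m-1}(A)^2\quad\text{for all }n.\tag{17}$$

For the upper bound, let $(\alpha,P)$ and $(\alpha',P')$ give the same law to the observation. Put $u=\langle\alpha,X\rangle$, $u'=\langle\alpha',X\rangle$ and $\Delta=u-u'$. For every polynomial $F$ of total degree at most $m$, the means of $F(u,u')$ and $YF(u,u')$ are the same in the two models. Indeed, each monomial is estimated without bias by a product of factors $\alpha(T_l)Z_l$ and $\alpha'(T_l)Z_l$ with distinct indices.

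Let $G,Q$ have degree at most $d$, with $Q>0$, $\max Q=1$ and $|b-G/Q|\le\varrho$ on $[-L,L]$. Put $w_t=u'+t\Delta$ and
$$\Psi=\Delta^{2j-1}\int_{1/4}^{3/4}\big(YQ(w_t)-G(w_t)\big)\,dt,\qquad\bar Q=\int_{1/4}^{3/4}Q(w_t)\,dt.$$
The degree of $\Psi$ in $(u,u')$ is at most $m$, so $\Psi$ has the same mean in both models.

By (H.3), $E(\Psi\mid X)\ge\psi$ in the first model and $E(\Psi\mid X)\le-\psi$ in the second, where
$$\psi=\bar Q|\Delta|^{2j-1}\Big(\frac\beta4|\Delta|-\varrho\Big)\ge\frac\beta8\Big(\bar Q\Delta^{2j}-(8\varrho/\beta)^{2j}\Big).$$
The last inequality is checked separately for $|\Delta|\ge8\varrho/\beta$ and $|\Delta|<8\varrho/\beta$. It follows that $E_P\psi+E_{P'}\psi\le0$, and hence
$$E_P(\bar Q\Delta^{2j})\le2(8\varrho/\beta)^{2j}.$$

The Remez inequality [1] states that $\max_{[-L,L]}|Q|\le(8L/|\mathcal S|)^d\sup_{\mathcal S}|Q|$ for every $\mathcal S\subset[-L,L]$ of positive measure. For $\Delta\ne0$, take $\mathcal S=\{w_t:1/4\le t\le3/4,\ Q(w_t)\le4\bar Q\}$. By Markov's inequality, $|\mathcal S|\ge|\Delta|/4$. Thus $\bar Q\ge\frac14(|\Delta|/(32L))^d$, and
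$$E_P|\Delta|^{d+2j}\le8(32L)^d(8\varrho/\beta)^{2j}.$$
Since $d+2j\ge2$, we get $\|\alpha-\alpha'\|_P\le C\varrho^{2j/(d+2j)}$. Now let $\varrho$ decrease to $\rho_d$.

(ii) If $b$ is rational of degree less than $m$, take $d=m-1$ and $j=1$ in (i).

Conversely, $D_m=0$ implies $\rho_{m-1}(A)=0$ for all $A<L$. Normalize the coefficient vectors of a sequence of approximating pairs $(G,Q)$ and pass to a limit. This gives $Qb=G$ on $[-A,A]$ with $Q\not\equiv0$. The rational functions obtained for different $A$ agree on an interval, so they coincide. Continuity extends the identity to $\pm L$. ∎

### 5.8. Proof of Theorem 3.1

Let $G,Q$ have degree less than $m$, with $Q\ge1$ and $|b-G/Q|\le\varrho$ on $[-L,L]$. Set $q(y,u)=(2/\beta)(G(u)-yQ(u))$. With $\Delta=u-\eta$,
$$\Delta\sum_yq(y,u)f(y,\eta)\ge2Q(u)\Big(\Delta^2-\frac{\varrho|\Delta|}\beta\Big)\ge\Delta^2-\frac{\varrho^2}{\beta^2}\max Q.$$
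If $G$ and $Q$ are bounded by $C^m$ on $[-L,L]$, their coefficients obey a bound of the same form. Proposition 3.1 then gives
$$R(n,m)\le C\varrho^2\max Q+C^mn^{-1/2}.\tag{18}$$

Apply Lemma 5.3 with $d=m-1$ to approximants whose errors on $[-A,A]$ tend to $\rho_{m-1}(A)\le\rho_{m-1}$. Inserting $\tilde G$ and $\tilde Q$ in (18) proves the upper bound in (2). The lemma also shows that $\rho_{m-1}\le C^m\rho_{m-1}(A)^\theta$. With (17) and (8), this proves the lower bound.

Finally, let $x=\max(\rho_{m-1}^2,n^{-1/2})\in[n^{-1/2},1]$. If $m=o(\log n)$, (2) places $R(n,m)$ between $n^{-o(1)}x^{1/\theta}$ and $n^{o(1)}x^\theta$. Since $\theta<1$ is arbitrary, (3) follows. ∎

### 5.9. Proof of Theorem 3.2

For the upper bound in (4), apply Proposition 3.1 and Lemma 5.4 with the even integer $k\in\{m-1,m\}$. For the lower bound, take $A=L/2$ and let $\delta^2$ be the left side of (4) with a large constant. Lemma 5.5 gives $nm\delta^2H_m(\delta)^2\le c_0$, and Lemma 5.1(ii) applies.

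To prove (5), write $a_K=m^{-2(K+1)m}$ and $v_K=(n\nu(K))^{-1/2}$, and let $x$ be the minimum in (5). Since $\nu$ is bounded, $v_K\ge cn^{-1/2}$. It suffices to argue along subsequences.

Suppose first that $m\log m\ge\log n$. Then $x$ is of order $n^{-1/2}$, and (8) gives the lower bound. For the upper bound, use (4) with $K=1$ and only $m'$ points, where $m'$ is the least integer with $m'\log m'\ge\log n$.

Suppose now that $m\log m<\log n$. Let $K$ be the least element of $S\setminus\{0\}$ with $a_K\le v_{K+1}$. If $K\ge2$, then $a_{K-1}>v_K\ge cn^{-1/2}$. So in all cases $N\log m=O(\log n)$. As $m\to\infty$, both $C^N$ and $m^{2(K+1)}$ are $n^{o(1)}$.

For $1\le K'<K$ we have $a_{K'}\ge\max(a_K,v_K)$. For $K'>K$, (9) gives $v_{K'}\ge c\max(a_K,v_K)$. Hence $x$ is of order $a_K+v_K$, and the upper bound follows from (4).

For the lower bound there are two cases.

- If $K\to\infty$, then $m^m=n^{o(1)}$. Applying (4) at $K$ and at $K-1$ gives $R(n,m)\ge n^{-o(1)}a_K$ and $R(n,m)\ge n^{-o(1)}v_K$.
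- If $K$ is constant, then $v_K=O(n^{-1/2})$, which is covered by (8). When $K+1\in S$, so is $a_K\le v_{K+1}$. When $K+1\notin S$, (4) gives $R(n,m)\ge n^{-o(1)}a_K$ directly. ∎

### 5.10. Proofs of the corollaries

*Poisson family.* Here $\nu(K)=1/K!$. Let $0<\tau<\infty$ and $K\sim t\log n/\log\log n$ with $t>0$. Then
$$a_K=n^{-2t\tau+o(1)},\qquad v_K=n^{-(1-t)/2+o(1)}.$$
The first sequence decreases in $K$ and the second increases. Their exponents agree at $t=1/(1+4\tau)$, which gives the stated rate. The limits $\tau=0$ and $\tau=\infty$ follow from monotonicity in $m$, the bound $R\le L^2$, and (8). This proves Corollary 3.1 and, by monotonicity, the Poisson row of Corollary 3.2.

*Binomial family.* Suppose there are $K_0$ trials and $m\log m/\log n\to\tau\in(0,\infty)$. Then (5) gives the exponent $\min\{2(K_0+1)\tau,1/2\}$, and monotonicity concludes.

*Geometric family.* For a large fixed $m$, the upper bound in (4) is at most $e^{-K}+C_3^Kn^{-1/2}$, with $C_3$ depending on $m$. Take $K$ to be the integer part of a small multiple of $\log n$.

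*Probit link.* By (3) and monotonicity, it suffices to show that $\log(1/\rho_d)$ is of exact order $d\log d$. Since $|b(z)|\le Ce^{|z|^2}$, Taylor polynomials give $\rho_d\le C^dd^{-d/2}$.

For the reverse bound, consider first the logistic function. Compare the lower bound in (4), for $S=\{0,1\}$, with the upper bound in (2), and let $n\to\infty$. On any fixed interval $[-L,L]$, its rational approximation error of degree $k\ge2$ is then at least $e^{-Ck\log k}$. By a Möbius transformation of the values and an affine change of variable, the same holds for $e^{-t/2}$ on $[0,L^2]$.

Now apply Lemma 5.3 to the probit function, with $\theta=1/2$ and $\varrho$ close to $\rho_d$. The even part of $\sqrt{2\pi}\,\tilde r'(u)$ is a rational function of $t=u^2$ of degree at most $2d$. It approximates $e^{-t/2}$ within $C^{d+1}\varrho^{1/2}$. Hence $\rho_d\ge e^{-Cd\log d}$ for $d\ge2$.

*Cauchit link.* Here $b(u)=1/2+\arctan(u)/\pi$. Since $b$ is analytic, polynomials of degree $d$ approximate it within $Ce^{-cd}$ on $[-L,L]$. So (18), with $Q=1$ and a small multiple of $\log n$ points, gives a polynomial rate. For necessity, by (3) it suffices to prove $\rho_d\ge C^{-d-1}$.

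Take $\tilde r$ from Lemma 5.3 with $\theta=1/2$. The function $b'-\tilde r'$ is rational of degree at most $2d+2$. Write it as $G/Q$ with $\max_{[-L,L]}|Q|=1$. By Bernstein's lemma, $|G|\le C^{d+1}\varrho^{1/2}$ on $|z|\le2$. Averaging over radii as in (11) gives a circle centered at $i$, with radius in $[1/2,1]$, on which $|Q|\ge C^{-d-1}$.

Around this circle, $b'(z)=1/(\pi(1+z^2))$ has integral $1$ and $\tilde r'$ has integral $0$. Hence $1\le C^{d+1}\varrho^{1/2}$, and we let $\varrho$ decrease to $\rho_d$. ∎
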